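\documentclass[letterpaper, 11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}


\begin{document}

\title{On the Existence of Closed-Form Expressions for the Mutual Information of Memoryless Noncoherent Rayleigh-Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information of the memoryless noncoherent Rayleigh-fading channel is studied as a function of the probabilities of $n \geq 3$ fixed input magnitudes $x_k$, at a fixed noise power $\sigma^2$. It is shown that the existence of a closed-form expression depends only on whether the differences of the numbers $1/(x_k^2+\sigma^2)$ have rational ratios. If they do, the known hypergeometric expression for two mass points extends to a finite sum of Gauss hypergeometric functions, and we determine the least total differential order of an expression in functions of one variable to within two. If they do not, which is the case for all but countably many $\sigma^2$, then no finite expression exists, even if one admits arbitrary analytic functions of up to $n-2$ variables, holonomic functions of any number of variables, and parameters obtained by nonsingular root-finding. The number of variables is sharp, since Fox $H$-functions of $n-1$ variables always suffice.
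\end{abstract}

\section{Introduction}

A receiver that cannot track the fading of a wireless link must decode without channel state information. The basic model of this situation is the memoryless noncoherent Rayleigh-fading channel. Abou-Faycal \textit{et al.}~\cite{abou} proved that, under an average power constraint, its capacity is achieved by an input whose magnitude takes finitely many values, and bounds on the number of these values under average and peak constraints were obtained by Favano \textit{et al.}~\cite{favano}. The mutual information of inputs with finitely many mass points is therefore the central quantity for this channel.

De la Kethulle de Ryhove, Marina and \O ien~\cite{kmo} evaluated this quantity for two mass points in terms of the Gauss hypergeometric function. Wherever two mass points are optimal, this gives the capacity in closed form up to one parameter found by root-finding. A two-point expression also underlies the analysis at low signal to noise ratio (SNR) by Rezki \textit{et al.}~\cite{rezki}. We are not aware of a corresponding expression for three or more mass points, nor of an explanation for its absence. One might hope that the Meijer $G$-function, the Fox $H$-function, or some special function not yet named would do. This raises the following question: \emph{how many variables must the special functions have in an expression for the mutual information with $n$ mass points?}

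In this paper we answer the question for every $n\geq 3$, every set of magnitudes $x_1,\ldots,x_n$ and every noise power $\sigma^2$, regarding the mutual information as a function of the input probabilities. Let $\lambda_k = 1/(x_k^2+\sigma^2)$. Firstly, if the $\lambda_k$ lie in an arithmetic progression, the shortest such progression having $N$ steps, then one logarithm and $N$ hypergeometric functions suffice (Theorem~\ref{th:closed}). Secondly, and this is the main result, in all other cases every finite expression built from analytic functions contains a function of at least $n-1$ variables that is not holonomic, even when nonsingular root-finding is allowed (Theorem~\ref{th:main}). This is as many variables as the mutual information itself has. Thirdly, in the former case the expression cannot be made appreciably shorter by using other solutions of algebraic differential equations in one variable: their orders must add up to at least $N-1$, whereas ours add up to $N+1$ (Theorem~\ref{th:size}).

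The closest negative results in information theory known to us exhibit a point at which analyticity fails, for the Kullback information of normal mixtures~\cite{watanabe} and for the capacity of one-bit multiple-antenna channels~\cite{khan}. That approach is not available here, since our function is analytic on the open probability simplex. On the positive side, Nielsen~\cite{nielsen} found the entropy of a mixture of two Cauchy densities in closed form.

Mathematically, our question is an instance of the analytic form of Hilbert's thirteenth problem. The classical method of Ostrowski~\cite{ost20} shows that a given function satisfies no algebraic partial differential equation, but the mutual information does satisfy one. Stepanova~\cite{step1, step2} constructed differentially algebraic functions and antiderivatives that are not superpositions of analytic functions of one variable and addition. Our proof borrows K\"ahler differentials from differential algebra~\cite{johnson}, the Kolchin--Ostrowski theorem and residue criteria from the study of integrals with parameters~\cite{ost46, kolchin, chen, arreche}, and the use of a toric variety from the theory of $A$-hypergeometric functions~\cite{gkz}. The main new ingredient is Lemma~\ref{lem:key}, which is proved by letting two complex zeros of the output density collide.

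Sec.~\ref{sec:model} sets out the channel model. The commensurable and incommensurable cases are treated in Sec.~\ref{sec:closed}, the length of the expressions and some examples are discussed in Sec.~\ref{sec:size}, and Sec.~\ref{sec:concl} concludes. The technical lemmas are proved in three appendices.

\section{Channel Model}
\label{sec:model}

The channel is $V = AU+W$, where $A \sim \mathcal{N}_{\CC}(0,1)$, $W \sim \mathcal{N}_{\CC}(0,\sigma^2)$ with $\sigma^2>0$, and the input $U$ are independent. Put $X=|U|$ and $Y=|V|$. Suppose that $X$ takes the values $0\leq x_1<\cdots<x_n$, $n\geq 2$, with positive probabilities $a_1,\ldots,a_n$. Given $X=x_k$, the received energy $Y^2$ is exponentially distributed with rate
\[
 \lambda_k \triangleq \frac{1}{x_k^2+\sigma^2}, \qquad \lambda_1>\cdots>\lambda_n>0 .
\]
The rates are fixed throughout. For $c\in\CC^n$ with $\mathrm{Re}\,c_k>0$, let
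\[
 q_c(t) \triangleq \sum_{k=1}^n c_k e^{-\lambda_k t}, \qquad F(c) \triangleq \int_0^\infty q_c(t)\log q_c(t)\,\ud t .
\]
Since $|q_c(t)|$ lies between two positive multiples of $e^{-\lambda_n t}$ for $t\geq 0$, locally uniformly in $c$, the function $F$ is holomorphic and may be differentiated under the integral sign. The density of $Y^2$ is $q_c$ with $c_k=a_k\lambda_k$, and for this $c$ the mutual information in nats is
\begin{equation}
 \label{eq:I}
 I(a) \triangleq I(X;Y) = -F(c)-1+\sum_{k=1}^n a_k\log\lambda_k .
\end{equation}
With $\bar\lambda\triangleq\sum_k a_k\lambda_k=q_c(0)$, an integration by parts gives
\begin{equation}
 \label{eq:parts}
 I(a) = -1+\sum_{k=1}^n a_k\left[\log\frac{\lambda_k}{\bar\lambda}-\int_0^\infty e^{-\lambda_k t}\,\frac{q_c'(t)}{q_c(t)}\,\ud t\right].
\end{equation}

Let $\Lambda\subset\mathbb{R}$ be the additive group generated by the differences $\lambda_k-\lambda_n$, and let $r$ be its rank. Thus $1\leq r\leq n-1$, and $r=1$ exactly when the differences have rational ratios. Products, quotients and exponentials of vectors will be taken componentwise, and $c\cdot z\triangleq\sum_k c_kz_k$.

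\section{Closed-Form Expressions for $I(X;Y)$ with $n$ Mass Points}
\label{sec:closed}

\subsection{Admissible Expressions}

A negative result is only as strong as the class of expressions that it excludes, so we take this class to be large.

\begin{definition}
\label{def:rep}
Let $a^0$ be a probability vector with positive entries. A \emph{representation} of $I$ near $a^0$ is a finite family $g_1=I,\,g_2,\ldots,g_p$ of complex-valued analytic functions of $(a_1,\ldots,a_{n-1})$ near $a^0$, together with identities
\begin{equation}
 \label{eq:rep}
 g_i=\phi_i(u_i), \qquad i=1,\ldots,p .
\end{equation}
Here $u_i$ is a list of arguments taken from $a_1,\ldots,a_{n-1},g_1,\ldots,g_p$, and $\phi_i$ is holomorphic near $u_i(a^0)$. We require that the determinant of $\mathrm{Id}-(\partial\phi_i/\partial g_j)_{i,j}$, evaluated along $g(a)$, does not vanish identically.
\end{definition}

An explicit formula is a representation whose equations can be put in triangular order, and the determinant is then $1$. An auxiliary parameter defined as a simple root of $\Psi(a,g)=0$ is included through the equation $g=g+\Psi(a,g)$, and so are nonsingular systems of such equations. The functions $\phi_i$ may depend on the magnitudes and on $\sigma^2$ in any way.

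We say that $\phi_i$ is of \emph{finite type} if it and its partial derivatives of all orders generate a field of finite transcendence degree over $\CC$. The arithmetic operations are of finite type, as are all algebraic and all holonomic functions. The latter include the ${}_pF_q$, Meijer, Appell and Lauricella functions with parameters that do not depend on $a$.

\subsection{Case I: $r=1$}

Write $\Lambda=\Delta\mathbb{Z}$ with $\Delta>0$, and $\lambda_k=\lambda_n+m_k\Delta$. The integers $N\triangleq m_1>m_2>\cdots>m_n=0$ have greatest common divisor $1$. Define $\beta_1,\ldots,\beta_N$ by
\begin{equation}
 \label{eq:roots}
 \sum_{k=1}^n a_k\lambda_k u^{m_k}=a_n\lambda_n\prod_{j=1}^N(1+\beta_ju).
\end{equation}
The left hand side has degree $N$ and no positive root, so $\beta_j\notin(-\infty,0]$. For such $\beta$ and for $s>0$, Euler's integral gives
\[
 G_s(\beta)\triangleq\int_0^1\frac{\beta u^s}{1+\beta u}\,\ud u=\frac{\beta}{s+1}\;{}_2F_1(1,s+1;s+2;-\beta).
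\]

\begin{theorem}
\label{th:closed}
If $r=1$, then
\begin{equation}
 \label{eq:closed}
 I(a)=-1+\sum_{k=1}^n a_k\Bigg[\log\frac{\lambda_k}{\bar\lambda}+\frac{\lambda_n}{\lambda_k}+\sum_{j=1}^N G_{\lambda_k/\Delta}(\beta_j)\Bigg].
\end{equation}
\end{theorem}

\begin{proof}
With $u=e^{-\Delta t}$, (\ref{eq:roots}) gives $-q_c'/q_c=\lambda_n+\Delta\sum_j\beta_ju/(1+\beta_ju)$. Substitute this in~(\ref{eq:parts}).
\end{proof}

For $n=2$ we always have $r=N=1$, and~(\ref{eq:closed}) is one of the expressions of~\cite{kmo}, with $\beta_1$ equal to their $\beta^{-1}$. Theorem~\ref{th:closed} amounts to applying their evaluation to each factor of~(\ref{eq:roots}). Note also that
\begin{equation}
 \label{eq:rec}
 G_{s+1}(\beta)=\frac{1}{s+1}-\frac{G_s(\beta)}{\beta},\qquad \beta G_s'(\beta)+sG_s(\beta)=\frac{\beta}{1+\beta}.
\end{equation}
Near any $a^0$ at which the $\beta_j$ are distinct, we thus have a representation which uses only arithmetic operations, one logarithm, and $N$ evaluations of $G_{\lambda_n/\Delta}$.

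\subsection{Case II: $r\geq 2$}
\label{sec:caseII}

Functions of $n-1$ variables suffice whatever the value of $r$. Indeed, Mellin inversion of the Dirichlet integral gives, for positive $b_l$,
\[
 \frac{1}{b_1+\cdots+b_n}=\frac{1}{(2\pi i)^{n-1}}\int\prod_{l=1}^n\Gamma(\zeta_l)\,b_l^{-\zeta_l}\;\ud\zeta_1\cdots\ud\zeta_{n-1},
\]
where $\zeta_n=1-\sum_{l<n}\zeta_l$ and $\mathrm{Re}\,\zeta_l=\varepsilon$ for $l<n$, with $\varepsilon>0$ small. Take $b_l=c_le^{-\lambda_lt}$, and let $\varepsilon$ be so small that $\sum_l\lambda_l\,\mathrm{Re}\,\zeta_l<2\lambda_n$. All integrals then converge absolutely, and~(\ref{eq:parts}) becomes
\begin{equation}
 \label{eq:fox}
 I(a)=-1+\sum_k a_k\log\frac{\lambda_k}{\bar\lambda}
 +\sum_{j,k}\frac{a_ja_k\lambda_j^2}{(2\pi i)^{n-1}}\int\frac{\prod_{l}\Gamma(\zeta_l)(a_l\lambda_l)^{-\zeta_l}}{\lambda_j+\lambda_k-\lambda\cdot\zeta}\;\ud\zeta_1\cdots\ud\zeta_{n-1}.
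\end{equation}
Up to the factor $1/(a_n\lambda_n)$, each integral is a Fox $H$-function of the $n-1$ variables $a_l\lambda_l/(a_n\lambda_n)$. Our main result says that this number of variables cannot be lowered.

\begin{theorem}
\label{th:main}
Let $r\geq2$, so that $n\geq3$. Every representation of $I$, near any $a^0$, contains a function $\phi_i$ which has at least $n-1$ variables and is not of finite type.
\end{theorem}

The idea is to linearise the representation. A variation of a function of at most $n-2$ variables is constant along many vector fields. We will see that the variation of $F$ can satisfy an ordinary differential equation only along the vector fields spanned by its two evident symmetries. The definitions that follow, and Lemma~\ref{lem:base}, apply for every $r\geq 1$.

\subsubsection{Linearisation}

Let $\cM$ be the field of germs of meromorphic functions of $c$ at $c^0\triangleq\lambda a^0$. Functions of $a$ are regarded as elements of $\cM$ by setting $S\triangleq\sum_kc_k/\lambda_k$ and $a_k=c_k/(\lambda_kS)$. From~(\ref{eq:I}) and $F(c)=SF(c/S)+S\log S$ we obtain
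\begin{equation}
 \label{eq:FI}
 F=-SI+S\log S+(\mbox{a linear function of }c).
\end{equation}
Write $\partial_k=\partial/\partial c_k$, and let
\[
 D_0\triangleq\sum_kc_k\partial_k,\qquad D_1\triangleq\sum_k\lambda_kc_k\partial_k .
\]
These vector fields generate the scaling and the translation of $q_c$. In particular, $F$ satisfies the differential equation $D_1F=q_c(0)\log q_c(0)$. Let $\cC\triangleq\{f\in\cM:D_1f=0\}$ and $\cK\triangleq\cC(c_1,\ldots,c_n)$. Each $c_k\partial_k$ commutes with $D_1$, and hence $\partial_k\cK\subset\cK$.

Let $\Omega$ be the $\cM$-vector space of K\"ahler differentials of $\cM$ over $\cK$, and let $\delta:\cM\to\Omega$ be the universal derivation vanishing on $\cK$. This is a purely algebraic object: $\delta$ obeys the sum and product rules, but not the chain rule for transcendental functions. We need two standard facts~\cite{johnson}. Firstly, elements of $\cM$ are algebraically independent over $\cK$ if and only if their images under $\delta$ are linearly independent over $\cM$. Secondly, the rule
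\[
 \partial_k(f\,\delta g)=(\partial_kf)\,\delta g+f\,\delta(\partial_kg)
\]
makes $\Omega$ a left module over the ring $\cM[\partial_1,\ldots,\partial_n]$ of linear differential operators.

\subsubsection{Residues}

Let $\mathcal{L}$ be the left ideal of this ring formed by the finite sums $L=\sum_{|\alpha|\geq2}b_\alpha c^\alpha\partial^\alpha$, where $\alpha$ is a multi-index and $b_\alpha\in\cM$. Applying $L$ to $(c\cdot z)\log(c\cdot z)$, with $z\in\CC^n$ held fixed, gives
\begin{equation}
 \label{eq:R}
 R_L(c,z)\triangleq\sum_\alpha(-1)^{|\alpha|}(|\alpha|-2)!\;b_\alpha(c)\,\frac{c^\alpha z^\alpha}{(c\cdot z)^{|\alpha|-1}},
\end{equation}
and $LF(c)=\int_0^\infty R_L(c,e^{-\lambda t})\,\ud t$.

From now on, ``almost all $c$'' means all $c$ in some complex neighbourhood of $c^0$, apart from a set of Lebesgue measure zero. The entire function $q_c$ has complex zeros by Hadamard's factorisation theorem. For almost all $c$ they are all simple, since a multiple zero requires $-c_n$ to be one of the countably many critical values of $\sum_{k<n}c_ke^{-(\lambda_k-\lambda_n)t}$.

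We call $L\in\mathcal{L}$ \emph{residue-free} if, for almost all $c$, all residues of the meromorphic function $t\mapsto R_L(c,e^{-\lambda t})$ vanish. The residue-free operators form an $\cM$-vector space. The operator $\partial_n^2$ is not among them, because its residue at a simple zero $\rho$ of $q_c$ is
\begin{equation}
 \label{eq:res}
 e^{-2\lambda_n\rho}/q_c'(\rho)\neq0 .
\end{equation}
The following two lemmas are proved in Appendices~A and~C respectively.

\begin{lemma}
\label{lem:base}
If $L\in\mathcal{L}$ and $L\,\delta F=0$, then $L$ is residue-free.
\end{lemma}

\begin{lemma}
\label{lem:key}
Let $r\geq2$, and let $D=\sum_kw_k\partial_k$, $w_k\in\cM$, lie outside $\cM D_0+\cM D_1$. Let $P=D^m+\sum_{j<m}p_jD^j$ with $m\geq 0$ and $p_j\in\cM$. If $L\in\mathcal{L}$ and $PL$ is residue-free, then $L$ is residue-free.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{th:main}}

Consider any representation~(\ref{eq:rep}). Let $u_{ij}$ be the entries of $u_i$, let $\phi_i^{(\alpha)}$ denote a partial derivative of $\phi_i$, and let $\mathbf{e}_j$ be the $j$th unit multi-index. We measure the failure of the chain rule by
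\[
 \omega_{i,\alpha}\triangleq\delta\big(\phi_i^{(\alpha)}(u_i)\big)-\sum_j\phi_i^{(\alpha+\mathbf{e}_j)}(u_i)\,\delta u_{ij}\in\Omega .
\]
When $\partial_k$ is applied to this expression, the terms containing $\delta(\partial_ku_{ij})$ cancel, and what remains is
\begin{equation}
 \label{eq:chain}
 \partial_k\,\omega_{i,\alpha}=\sum_j(\partial_ku_{ij})\,\omega_{i,\alpha+\mathbf{e}_j}.
\end{equation}
Hence the $\cM$-span $\Omega_i$ of all the $\omega_{i,\alpha}$, $|\alpha|\geq 0$, is a submodule of $\Omega$. Since $\delta a_k=0$, (\ref{eq:rep}) gives
\[
 \delta g_i-\sum_j\frac{\partial\phi_i}{\partial g_j}\,\delta g_j=\omega_{i,0}.
\]
The matrix of this system is invertible over $\cM$, so $\delta I\in\Omega_1+\cdots+\Omega_p$. The derivatives of $S\log S$ of order at least two belong to $\cK$, and~(\ref{eq:FI}) therefore yields
\begin{equation}
 \label{eq:sum}
 L\,\delta F=-L(S\,\delta I)\in\Omega_1+\cdots+\Omega_p\qquad\mbox{for all }L\in\mathcal{L}.
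\end{equation}

Now suppose that $r\geq2$ and that every $\phi_i$ is of finite type or has at most $n-2$ variables. We claim that each $\omega\in\Omega_i$ is annihilated by an operator $P$ as in Lemma~\ref{lem:key}. It is enough to find $D\notin\cM D_0+\cM D_1$ and a finite-dimensional $D$-stable subspace containing $\omega$, for then $\omega,D\omega,D^2\omega,\ldots$ are linearly dependent.

If $\phi_i$ is of finite type, the ring generated by the $\phi_i^{(\alpha)}(u_i)$ is a homomorphic image of the ring generated by the $\phi_i^{(\alpha)}$, and so has finite transcendence degree. Thus $\Omega_i$ is finite-dimensional. We may take $D=\partial_1$, which lies outside $\cM D_0+\cM D_1$ because $\lambda_2\neq\lambda_3$.

If $\phi_i$ has at most $n-2$ variables, the vector fields that annihilate all the $u_{ij}$ form an $\cM$-vector space of dimension at least two. If this space contains $D_1$, then all $u_{ij}$ and $\phi_i^{(\alpha)}(u_i)$ lie in $\cC\subset\cK$, and $\Omega_i=0$. Otherwise it contains some $D\notin\cM D_0+\cM D_1$. By~(\ref{eq:chain}), $D\omega_{i,\alpha}=0$ for every $\alpha$, so the span of any finitely many $\omega_{i,\alpha}$ is $D$-stable. This proves the claim.

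Finally, we show by induction on $i$ that $L\in\mathcal{L}$ is residue-free whenever $L\,\delta F\in\Omega_1+\cdots+\Omega_i$. The case $i=0$ is Lemma~\ref{lem:base}. For $i\geq1$, write $L\,\delta F=\omega'+\omega$ with $\omega'\in\Omega_1+\cdots+\Omega_{i-1}$ and $\omega\in\Omega_i$, and choose $P$ with $P\omega=0$. Then
\[
 PL\,\delta F=P\omega'\in\Omega_1+\cdots+\Omega_{i-1}.
\]
Thus $PL$ is residue-free, and so is $L$ by Lemma~\ref{lem:key}. Taking $i=p$ and using~(\ref{eq:sum}), we find that $\partial_n^2$ is residue-free. This contradicts~(\ref{eq:res}). \qed

\section{Minimum Length of the Expressions and Application to Fixed Constellations}
\label{sec:size}

Magnitudes and noise powers used in computations are usually rational, and then $r=1$. The obstruction of Case~II nevertheless leaves a trace in the length of the expressions. Consider representations in which each $\phi_i$ is either a rational function, in which case we put $\nu_i=0$, or a function of one variable satisfying a nontrivial algebraic differential equation of order $\nu_i$. We call $\sum_i\nu_i$ the \emph{total order}. Arithmetic and root-finding cost nothing. Each logarithm, exponential or power costs at most one, and each Bessel or Gauss hypergeometric function with fixed parameters costs at most two.

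\begin{theorem}
\label{th:size}
If $r=1$, the least total order of such a representation of $I$ is at least $N-1$ and at most $N+1$.
\end{theorem}

\begin{proof}
The upper bound follows from~(\ref{eq:closed}) and~(\ref{eq:rec}). For the lower bound we may assume $N\geq2$.

We first check that $\dim\Omega_i\leq\nu_i$. If $\phi_i$ is rational or $u_i$ is constant, then $\Omega_i=0$. Otherwise let $E(u,\phi_i,\ldots,\phi_i^{(\nu)})=0$ be an equation for $\phi_i$ of least order $\nu\leq\nu_i$, and of least degree in $\phi_i^{(\nu)}$. Apply $\delta$ to it at $u=u_i$, and subtract its total derivative multiplied by $\delta u_i$. This gives $\sum_{j\leq\nu}(\partial E/\partial\phi_i^{(j)})\,\omega_{i,j}=0$, with a nonzero last coefficient. By~(\ref{eq:chain}), $\Omega_i$ is then spanned by $\omega_{i,0},\ldots,\omega_{i,\nu-1}$.

In view of~(\ref{eq:sum}), it remains to prove that $\partial_n^2\delta F,\ldots,\partial_n^N\delta F$ are linearly independent. If they are not, Lemma~\ref{lem:base} provides a nonzero residue-free operator $\sum_{j=2}^Nb_j\partial_n^j$. Let $s=\lambda_n/\Delta$. By implicit differentiation, the residue~(\ref{eq:res}) equals $\lambda_n^{-1}\partial_n(u^s)$, where $u=e^{-\Delta\rho}$ is a root of $\sum_kc_ku^{m_k}=0$. Every branch of $u^s$ arises from some $\rho$, and differentiation in $c$ commutes with taking residues. For almost all $(c_1,\ldots,c_{n-1})$, all branches of $\partial_n(u^s)$ therefore satisfy a common linear differential equation in $c_n$ of order at most $N-2$ on some disc. They consequently span a complex vector space of dimension at most $N-2$, and this dimension is preserved by analytic continuation.

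Consider now large $c_n$. With $v=1/u$, $\epsilon^N=-c_1/c_n$ and $Q(v)=1+\sum_{1<k<n}(c_k/c_1)v^{N-m_k}$, the equation for $u$ reads $v=\epsilon\,Q(v)^{1/N}$. Lagrange inversion gives the convergent series
\begin{equation}
 \label{eq:lagr}
 c_n\partial_n(u^s)=\frac{s}{N}\sum_{j\geq0}\gamma_j\,\epsilon^{j-s},
\end{equation}
where $\gamma_j$ is the coefficient of $v^j$ in $Q(v)^{(j-s)/N}$. Since the $m_k$ have greatest common divisor $1$, every class modulo $N$ contains an integer $j$ that is a nonnegative integer combination of the $N-m_k$, $1<k<n$. By the multinomial expansion, $\gamma_j$ is then a nonzero polynomial in the $c_k/c_1$, provided that $(j-s)/N\notin\mathbb{Z}$. This proviso excludes at most one class.

Split~(\ref{eq:lagr}) into $N$ series according to $j$ modulo $N$. For almost all $(c_1,\ldots,c_{n-1})$, at least $N-1$ of them are nonzero. Continuation once around $c_n=\infty$ multiplies them by the distinct numbers $e^{2\pi i(j-s)/N}$. The nonzero ones are hence linearly independent, and lie in the span of the branches of~(\ref{eq:lagr}). This span has dimension at least $N-1$, a contradiction.
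\end{proof}

As an example, take the magnitudes $0,1,\ldots,n-1$ and $\sigma^2=1$. For $n=3$ and $n=4$ we have $\Delta=1/10$, with $N=8$ and $N=9$ respectively. For $n=8$ we have $\Delta=1/408850$ and $N=400673$. An exact expression for this eight-level constellation in terms of logarithms, exponentials, powers and Gauss hypergeometric functions with fixed parameters must therefore contain at least $200336$ evaluations of them.

Next, fix any $n\geq3$ magnitudes and let the noise power vary. The ratio
\[
 \frac{\lambda_1-\lambda_2}{\lambda_1-\lambda_3}=\frac{x_2^2-x_1^2}{x_3^2-x_1^2}\cdot\frac{x_3^2+\sigma^2}{x_2^2+\sigma^2}
\]
is strictly decreasing in $\sigma^2$, so Theorem~\ref{th:main} applies for all but countably many $\sigma^2$. For the magnitudes $0,1,2$, for instance, $I$ can be expressed by arithmetic operations and analytic functions of one variable if and only if $\sigma^2$ is rational. In particular, there is no three-point analogue of the expressions of~\cite{kmo} that is valid on an interval of noise powers.

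These results concern expressions valid on an open set of probability vectors, such as are used in~\cite{kmo} to optimise the input. They do not exclude infinite series, nor a formula for a single distribution or for a family of lower dimension. In particular, we make no claim about the capacity as a function of the SNR. Some regularity of the $\phi_i$ is also indispensable, since every continuous function on a cube is a superposition of continuous functions of one variable and addition~\cite{kolm}.

\section{Conclusions}
\label{sec:concl}

We have determined when the mutual information of the memoryless noncoherent Rayleigh-fading channel has a closed-form expression in the probabilities of $n$ given mass points. If the rates $1/(x_k^2+\sigma^2)$ lie in an arithmetic progression, Gauss hypergeometric functions suffice, and the least total order is within one of the number of steps of the shortest such progression. Otherwise, analytic functions of $n-1$ variables are necessary and sufficient. Two mass points always admit a closed form because any two numbers lie in an arithmetic progression.

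\appendix

\section*{Appendix A}

This appendix contains the proof of Lemma~\ref{lem:base}. We use the following classical result.

\begin{theorem}[Kolchin--Ostrowski~\cite{ost46, kolchin}]
\label{th:ko}
Let $\cK\subset\cM$ be ordinary differential fields of characteristic zero with the same field of constants $\cC$, and let $f_1,\ldots,f_l\in\cM$ have their derivatives in $\cK$. If the $f_j$ are algebraically dependent over $\cK$, then some nontrivial $\cC$-linear combination of them belongs to $\cK$.
\end{theorem}

For $|\alpha|\geq2$, let $F_\alpha=c^\alpha\partial^\alpha F$, and let $R_\alpha$ be the function~(\ref{eq:R}) for the operator $c^\alpha\partial^\alpha$. It depends only on the products $c_kz_k$. Hence, for small $\tau$,
\begin{equation}
 \label{eq:flow}
 F_\alpha(ce^{-\lambda\tau})=\int_\tau^\infty R_\alpha(c,e^{-\lambda t})\,\ud t .
\end{equation}
Differentiating at $\tau=0$ shows that $D_1F_\alpha$ is a rational function of $c$.

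Suppose first that $L$ has coefficients $b_\alpha\in\cC$ and that $LF\in\cK$. Elements of $\cC$ are constant along the curves $\tau\mapsto ce^{-\lambda\tau}$. For almost all $c$, the function $(LF)(ce^{-\lambda\tau})$ thus agrees near $\tau=0$ with a quotient of two exponential sums, which is meromorphic on $\CC$. By~(\ref{eq:flow}), its derivative is $-R_L(c,e^{-\lambda\tau})$. The derivative of a meromorphic function has no nonzero residues, so $L$ is residue-free.

For the general case, choose a set $\mathcal{A}$ of multi-indices such that the $F_\alpha$, $\alpha\in\mathcal{A}$, form a basis of the $\cC$-span of all the $F_\alpha$ in the quotient space $\cM/\cK$. By Theorem~\ref{th:ko}, applied to the derivation $D_1$, they are algebraically independent over $\cK$. The $\delta F_\alpha$, $\alpha\in\mathcal{A}$, are therefore linearly independent over $\cM$.

By the choice of $\mathcal{A}$, every $L\in\mathcal{L}$ can be written as $L'+L''$, where $L'$ is an $\cM$-linear combination of operators of the kind just treated and $L''=\sum_{\alpha\in\mathcal{A}}b''_\alpha c^\alpha\partial^\alpha$. The operator $L'$ is residue-free, and $L'\delta F=0$ because $\delta$ vanishes on $\cK$. If $L\,\delta F=0$, it follows that $\sum_{\alpha\in\mathcal{A}}b''_\alpha\,\delta F_\alpha=0$. Hence $L''=0$, and $L$ is residue-free. \qed

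\section*{Appendix B}

Here we collect the geometric facts needed for Lemma~\ref{lem:key}. We assume $r\geq2$, and use standard properties of dimension and normalisation~\cite{hartshorne}.

Let $\TT_0$ be the Zariski closure of $\{e^{-\lambda t}:t\in\CC\}$ in $(\CC^*)^n$, and let $\TT$ be the set of nonzero scalar multiples of its points. Both are algebraic tori. The first is defined by the equations $z^\alpha=1$ for all $\alpha\in\mathbb{Z}^n$ with $\alpha\cdot\lambda=0$, and the second by those for which also $\sum_k\alpha_k=0$. Thus $\dim\TT=r+1$. Either $\TT_0=\TT$, or else $\dim\TT_0=r$ and there is a Laurent monomial $\chi(z)$ of total degree $\kappa>0$ which equals $1$ on $\TT_0$. In the latter case we fix such a $\chi$. Put
\[
 \ell_j(z)\triangleq\sum_k\lambda_k^jc_kz_k\quad(j=0,1,2),\qquad Z_c\triangleq\{z\in\TT:\ell_0(z)=0,\ \ell_1(z)\neq0\}.
\]
A function on $Z_c$ will be called \emph{admissible} if it has the form $H(z)/\ell_1(z)^d$, where $d\geq0$ and $H$ is a homogeneous polynomial of degree $d+1$.

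\begin{lemma}
\label{lem:geo}
The following statements hold for almost all $c$.
\begin{enumerate}
\item[(i)] $Z_c$ is irreducible of dimension $r$.
\item[(ii)] For every $w\in\CC^n$ outside the span of $c$ and $\lambda c$, there is a point $z^*\in\TT$ at which $\ell_0=\ell_1=0$, $\ell_2\neq0$ and $w\cdot z^*\neq0$, and at which $\ud\ell_0$ and $\ud\ell_1$ are linearly independent on $\TT$.
\item[(iii)] If $\TT_0\neq\TT$, no admissible $f$ satisfies $f^\kappa=\gamma\chi$ on $Z_c$ with a constant $\gamma\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cX\subset\mathbb{P}^{n-1}$ be the closure of the image $\cX^\circ$ of $\TT$. It is irreducible of dimension $r$, its open subset $\cX^\circ$ is smooth, and $\cB\triangleq\cX\setminus\cX^\circ$ has dimension at most $r-1$. We begin with three observations.

Firstly, for a fixed algebraic set $\mathcal{W}\subset\mathbb{P}^{n-1}$, for $j\leq2$ and for almost all $c$,
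\begin{equation}
 \label{eq:dim}
 \dim\big(\mathcal{W}\cap\{\ell_0=\cdots=\ell_j=0\}\big)\leq\dim\mathcal{W}-j-1,
\end{equation}
a negative bound meaning that the set is empty. Indeed, the $\lambda_k$ are distinct. If $z$ has more than $j$ nonzero coordinates, the equations impose $j+1$ independent linear conditions on $c$, and otherwise they force some $c_k$ to vanish. Counting the dimension of the set of solutions $(c,z)$ with $c\in(\CC^*)^n$ gives~(\ref{eq:dim}).

Secondly, $(c,z)\mapsto(\ell_0,\ell_1)$ is a submersion on $\CC^n\times\TT$. By Sard's theorem, for almost all $c$ the differential $\ud\ell_0$ on $\TT$ is nonzero where $\ell_0=0$, and $\ud\ell_0$ and $\ud\ell_1$ are independent on $\Gamma_c\triangleq\{z\in\TT:\ell_0=\ell_1=0\}$.

Thirdly, consider a rational section $f$ of $\mathcal{O}(d)$ on an irreducible projective variety, that is, a homogeneous rational function of degree $d$ on the cone over it. If $f$ is regular outside a set of codimension at least two, then it is regular everywhere on the normalisation. Consequently $|f(z)|/\|z\|^d$ is bounded, and $f$ is constant if $d=0$.

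(i) Since $r\geq2$, Bertini's theorem~\cite[Theorem~3.3.1]{laz} shows that the general hyperplane section $\cY\triangleq\cX\cap\{\ell_0=0\}$ is irreducible, of dimension $r-1$. By~(\ref{eq:dim}), $Z_c$ is the punctured cone over a nonempty open subset of $\cY$. We also note that, by~(\ref{eq:dim}), the set $\mathcal{E}\triangleq\cB\cap\{\ell_0=\ell_1=0\}$ has codimension at least two in $\cY$.

(ii) Suppose that $w\cdot z$ vanishes at every point of $\Gamma_c$ where $\ell_2\neq0$. Each component of $\Gamma_c$ has dimension $r-1$, so these points are dense in $\Gamma_c$ by~(\ref{eq:dim}), and $w\cdot z$ vanishes on all of $\Gamma_c$. Since $\ell_1$ vanishes only to first order on the smooth variety $\cY\cap\cX^\circ$, the function $(w\cdot z)/\ell_1$ is regular on $\cY\setminus\mathcal{E}$. By the third observation it is a constant $\gamma_1$.

The function $(w\cdot z-\gamma_1\ell_1)/\ell_0$ is then regular on $\cX$ outside $\cB\cap\{\ell_0=0\}$, which has codimension at least two. It is therefore a constant $\gamma_0$. Setting $z=e^{-\lambda t}$ and comparing coefficients gives $w=\gamma_0c+\gamma_1\lambda c$, contrary to the assumption on $w$.

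(iii) If $f^\kappa=\gamma\chi$ with $\gamma\neq0$, then $\chi$ is regular on $\cY$ both at the points of $\cX^\circ$ and at the points where $\ell_1\neq0$, that is, on $\cY\setminus\mathcal{E}$. Hence $|\chi(z)|/\|z\|^\kappa$ is bounded on $Z_c$. We show that this fails for almost all $c$.

All rates are positive, so $e^{-\lambda t}\to0$ as $t\to+\infty$, whereas $\chi(e^{-\lambda t})=1$. Thus $|\chi(z)|/\|z\|^\kappa$ is unbounded on $\TT$, and the section $\chi$ of $\mathcal{O}(\kappa)$ has a nonempty polar divisor $\Pi$ on the normalisation $\widetilde{\cX}$ of $\cX$. Let $\Pi'$ be the intersection of $\Pi$ with the divisor of zeros, so that $\dim\Pi=r-1\geq1$ and $\dim\Pi'\leq r-2$. The map $\widetilde{\cX}\to\cX$ is finite. The set $\{\ell_0=0\}$ therefore meets $\Pi$ in dimension at least $r-2$, while by~(\ref{eq:dim}) it meets $\Pi'$ in dimension at most $r-3$. It thus contains a point of $\Pi\setminus\Pi'$.

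By normality, $1/\chi$ is regular at this point and vanishes there. The point is a limit of images of points of $Z_c$, because $\{\ell_0=0\}$ has pure dimension $r-1$ in $\widetilde{\cX}$, and its part lying over $\cB\cup\{\ell_1=0\}$ has smaller dimension. Hence $|\chi(z)|/\|z\|^\kappa$ is unbounded on $Z_c$.
\end{proof}

\section*{Appendix C}

We now prove Lemma~\ref{lem:key}, keeping the notation of Appendix~B. An \emph{exponential sum} is a finite linear combination of functions $e^{-\xi t}$ with constant coefficients, the numbers $\xi\in\CC$ being its frequencies.

\begin{theorem}[Ritt~\cite{ritt}]
\label{th:ritt}
A quotient of two exponential sums which is an entire function is itself an exponential sum.
\end{theorem}

For $L\in\mathcal{L}$ and $z\in Z_c$, define
\[
 f_L(c,z)\triangleq\operatorname*{Res}_{t=0}\,R_L(c,ze^{-\lambda t}).
\]
The expansion $\ell_0(ze^{-\lambda t})=-\ell_1(z)t+\ell_2(z)t^2/2-\cdots$ and~(\ref{eq:R}) show that $f_L(c,\cdot)$ is admissible. For any $z\in\TT$, the residue of $R_L(c,ze^{-\lambda t})$ at a simple zero $\rho$ of $\ell_0(ze^{-\lambda t})$ is $f_L(c,ze^{-\lambda\rho})$. It therefore suffices to show that $f_L(c,\cdot)=0$ for almost all $c$.

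\medskip\noindent\textit{Step 1: $f_{PL}(c,\cdot)$ vanishes on $Z_c$ for almost all $c$.}
Write $f_{PL}(c,\cdot)=H/\ell_1^d$. For almost all $c$ the zeros of $q_c$ are simple and, $PL$ being residue-free, they are all zeros of $H(e^{-\lambda t})$. By Theorem~\ref{th:ritt}, $H(e^{-\lambda t})=q_c(t)h(t)$ for an exponential sum $h$. The frequencies on the left lie in $(d+1)\lambda_n+\Lambda$, and those of $q_c$ lie in $\lambda_n+\Lambda$. The identity therefore remains true if we keep only the terms of $h$ with frequencies in $d\lambda_n+\Lambda$.

Then $h(t)=H_1(e^{-\lambda t})$ for a homogeneous Laurent polynomial $H_1$ of degree $d$. The difference $H-\ell_0H_1$ vanishes on the curve $e^{-\lambda t}$, hence on $\TT_0$, and by homogeneity on $\TT$. In particular $H=0$ on $Z_c$.

\medskip\noindent\textit{Step 2: two colliding poles of $R_L$ have equal residues.}
Choose $c^*$ such that the coefficients of $L$, $D$ and $P$ are holomorphic at $c^*$, Lemma~\ref{lem:geo} holds, and $w(c^*)$ lies outside the span of $c^*$ and $\lambda c^*$. Almost all points qualify. Let $z^*$ be given by Lemma~\ref{lem:geo}(ii) for $w(c^*)$. The function $c^*\cdot(z^*e^{-\lambda t})$ has a zero of order exactly two at $t=0$. By the Weierstrass preparation theorem, near $(c^*,z^*,0)$ in $\CC^n\times\TT\times\CC$ we have
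\[
 c\cdot(ze^{-\lambda t})=E(c,z,t)\,\big((t-\mu)^2-\eta\big),
\]
where $E$ is holomorphic and nonvanishing, and $\mu$ and $\eta$ are holomorphic functions of $(c,z)$ which vanish at $(c^*,z^*)$. Applying $D$ with $z$ and $t$ held fixed gives $w(c^*)\cdot z^*=-E\,D\eta$ at $(c^*,z^*,0)$. Hence $D\eta\neq0$ there.

For $\eta\neq0$, let $\psi_L(c,z)$ be the residue of $R_L(c,ze^{-\lambda t})$ at $\mu+\sqrt\eta$ minus its residue at $\mu-\sqrt\eta$. The first residue is a holomorphic function of $(c,z,\sqrt\eta)$ divided by a power of $\sqrt\eta$, and $\psi_L$ is twice its odd part in $\sqrt\eta$. If $\psi_L$ does not vanish identically, we can therefore write $\psi_L=\eta^\theta h_0$, where $\theta\in\frac12+\mathbb{Z}$ and $h_0$ is a holomorphic germ in $(c,z)$ not divisible by $\eta$. Residues are contour integrals and $R_{PL}=PR_L$, so
\[
 \psi_{PL}=P\psi_L=\eta^{\theta-m}\big[\theta(\theta-1)\cdots(\theta-m+1)\,(D\eta)^mh_0+\eta h_1\big]
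\]
with $h_1$ holomorphic. As $\theta$ is not an integer, the bracket is not divisible by $\eta$, and $\psi_{PL}$ does not vanish identically. This contradicts Step~1. We conclude that $\psi_L=0$ near $(c^*,z^*)$.

\medskip\noindent\textit{Step 3: the residues vanish.}
Fix $c=c^*$, write $f=f_L(c,\cdot)$, and consider the algebraic set
\[
 \Sigma\triangleq\{(z,z')\in Z_c\times Z_c:\ z'/z\in\TT_0,\ f(z)=f(z')\},
\]
together with the map $\Sigma\to\TT_0$, $(z,z')\mapsto z'/z$. At $\tau=0$, the two equations
\[
 \ell_0(z)=0,\qquad\frac{\ell_0(z)-\ell_0(ze^{-\lambda\tau})}{\tau}=0
\]
reduce to $\ell_0=\ell_1=0$, and have independent differentials at $z^*$. For every small $\tau\neq0$ they thus define a manifold of dimension $r-1$ in $\TT$ near $z^*$. For $z$ on this manifold, $0$ and $\tau$ are the two zeros $\mu\pm\sqrt\eta$. They are distinct, hence simple, and Step~2 gives $(z,ze^{-\lambda\tau})\in\Sigma$.

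The fibre of $\Sigma$ over $e^{-\lambda\tau}$ therefore has dimension at least $r-1$. These points are Zariski dense in $\TT_0$, and by Chevalley's theorem the set over which the fibre has at least this dimension is constructible. It follows that
\[
 \dim\Sigma\geq\dim\TT_0+r-1 .
\]

If $\TT_0=\TT$, then $\dim\Sigma\geq2r$, and $\Sigma=Z_c\times Z_c$ by Lemma~\ref{lem:geo}(i). Thus $f$ is constant. Being homogeneous of degree one, it is zero.

If $\TT_0\neq\TT$, then $\dim\Sigma\geq2r-1$, and $\chi(z)=\chi(z')$ on $\Sigma$. The map $\Sigma\times\CC^*\to Z_c\times Z_c$ sending $(z,z',\xi)$ to $(z,\xi z')$ has finite fibres, since $\xi^\kappa=\chi(\xi z')/\chi(z)$. Its image therefore has dimension $2r$ and is dense. The function $f^\kappa/\chi$ is homogeneous of degree zero, so it takes the same value at $z$ and at $\xi z'$. It is hence constant on $Z_c$, and the constant is zero by Lemma~\ref{lem:geo}(iii).

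In both cases $f_L(c^*,\cdot)=0$. Since this holds for almost all $c^*$, the operator $L$ is residue-free. \qed

\begin{thebibliography}{99}

\bibitem{abou} I.~C. Abou-Faycal, M.~D. Trott, and S.~Shamai (Shitz). The capacity of discrete-time memoryless Rayleigh-fading channels. \textit{IEEE Trans. Inform. Theory}, 47:1290--1301, 2001.

\bibitem{favano} A.~Favano, L.~Barletta, A.~Dytso, and G.~Kramer. Capacity-achieving input of non-coherent Rayleigh fading channels: Bounds on the number of mass points. In \textit{Proc. IEEE Int. Conf. Commun.}, 2024.

\bibitem{kmo} S.~de la Kethulle de Ryhove, N.~Marina, and G.~E. \O ien. On the capacity and mutual information of memoryless noncoherent Rayleigh-fading channels. arXiv:cs/0605075, 2006. Journal version: On the mutual information and low-SNR capacity of memoryless noncoherent Rayleigh-fading channels. \textit{IEEE Trans. Inform. Theory}, 54:3221--3231, 2008.

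\bibitem{rezki} Z.~Rezki, D.~Haccoun, and F.~Gagnon. Capacity of the discrete-time non-coherent memoryless Rayleigh fading channels at low SNR. arXiv:0801.0581, 2008.

\bibitem{watanabe} S.~Watanabe, K.~Yamazaki, and M.~Aoyagi. Kullback information of normal mixture is not an analytic function. IEICE Technical Report, 2004.

\bibitem{khan} A.~Khan. The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power. arXiv:2612.27133, 2026.

\bibitem{nielsen} F.~Nielsen. The analytic dually flat space of the mixture family of two prescribed distinct Cauchy distributions. arXiv:2104.13801, 2021.

\bibitem{ost20} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \textit{Math. Z.}, 8:241--298, 1920.

\bibitem{step1} M.~A. Stepanova. Analytic complexity of differential algebraic functions. \textit{Sb. Math.}, 210:1774--1787, 2019.

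\bibitem{step2} M.~A. Stepanova. On analytical complexity of antiderivatives. \textit{J. Sib. Fed. Univ. Math. Phys.}, 12:694--698, 2019.

\bibitem{johnson} J.~Johnson. K\"ahler differentials and differential algebra. \textit{Ann. of Math.}, 89:92--98, 1969.

\bibitem{ost46} A.~Ostrowski. Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \textit{Acta Math.}, 78:315--318, 1946.

\bibitem{kolchin} E.~R. Kolchin. Algebraic groups and algebraic dependence. \textit{Amer. J. Math.}, 90:1151--1164, 1968.

\bibitem{chen} S.~Chen and M.~F. Singer. Residues and telescopers for bivariate rational functions. \textit{Adv. Appl. Math.}, 49:111--133, 2012.

\bibitem{arreche} C.~E. Arreche. A Galois-theoretic proof of the differential transcendence of the incomplete Gamma function. arXiv:1304.1917, 2013.

\bibitem{gkz} I.~M. Gelfand, M.~M. Kapranov, and A.~V. Zelevinsky. Generalized Euler integrals and $A$-hypergeometric functions. \textit{Adv. Math.}, 84:255--271, 1990.

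\bibitem{kolm} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \textit{Dokl. Akad. Nauk SSSR}, 114:953--956, 1957.

\bibitem{hartshorne} R.~Hartshorne. \textit{Algebraic Geometry}. Springer, 1977.

\bibitem{laz} R.~Lazarsfeld. \textit{Positivity in Algebraic Geometry I}. Springer, 2004.

\bibitem{ritt} J.~F. Ritt. On the zeros of exponential polynomials. \textit{Trans. Amer. Math. Soc.}, 31:680--686, 1929.

\end{thebibliography}

\end{document}
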